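\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proofsketch}{\noindent{\it Proof Sketch}\hspace*{1em}}{\qed\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{LayerNorm Induces Relative Recency Bias in the Similarity of Repeated Tokens in Long-Context NoPE Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior work derived a recency bias from causal self-attention and LayerNorm in the second layer of a parameter-free decoder, and noted that this bias is not relative.
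We determine what remains of it in long contexts, for decoders with no positional encoding (NoPE) that have any fixed depth and width, multi-head attention, and smooth feed-forward networks.
We study similarity scores between normalized hidden states over a finite vocabulary.
The weights are arbitrary, up to nondegeneracy conditions that hold almost everywhere in the standard architecture.
Whenever token frequencies converge, the score between two occurrences of a token at a fixed distance becomes relative after rescaling by the squared query position.
It is governed by the squared length of a walk driven by the intervening tokens, and for i.i.d.\ tokens its mean is the linear bias of ALiBi.
For Markov text with positive transitions and keys in a growing sublinear window, the later of two repeats of the query token scores higher with limiting probability at least $2/3$, and this constant is sharp.
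For almost all weights, the probability is $1/2$ on other tokens and $1/2$ without LayerNorm.
RoPE also reduces it to $1/2$, for i.i.d.\ tokens and almost all weights, when the context grows before the window.
Finally, on the same Markov text, the rescaled softmax over the entire context converges to a length-independent attention pattern exactly when the walk has dimension at least three.
\end{abstract}

\section{Introduction}

Transformer decoders can use word order without any positional encoding, because the causal mask treats positions differently \citep{haviv,kazemnejad,chi}.
For length generalization, the important question is whether this implicit signal is relative \citep{shaw}, as it is in ALiBi \citep{press} and RoPE \citep{su}.
A relative signal has the same meaning at every position, including positions never seen in training.

\citet{wu} show that stacked causal attention favors early tokens, whereas \citet{zuo} observe that nearby hidden states are more similar than distant ones, in both trained and untrained decoders.
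\citet{kim} trace this recency bias to LayerNorm.
Their derivation treats the second layer of a wide decoder without parameters, and they leave learnable weights, feed-forward networks, and RoPE unexamined.
They also point out that their bias is not relative, and suggest looking for a correction.
More recently, \citet{dawes} argue from a uniform-attention model and experiments that the bias fades with length unless local layers are added.
It has remained unclear whether any recency survives in a deep decoder with general weights, and whether it can be made independent of length.

We answer both questions for similarity scores in the long-context limit.
For nondegenerate weights and Markov text with positive transitions, recency survives among repeated occurrences of the query token.
In any growing sublinear window, its limiting probability is at least $2/3$ at every depth and width.
For almost all weights it is absent on all other keys, and it disappears if the scores are not normalized.
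The surviving bias is relative up to the factor $i^{-2}$ at query position $i$.
Removing this factor gives a length-independent attention pattern on the entire context if and only if an associated random walk is transient.
For i.i.d.\ tokens and almost all weights, RoPE in the underlying layers destroys this structure asymptotically.

Several of our tools have precedents.
\citet{chowdhury} describes positional influence by powers of the Ces\`aro matrix.
\citet{duerinckx} compute $1/n$ correlations by linearizing a causal attention model on the circle.
\citet{blumer} treat the cache as a slowly varying empirical measure and average over RoPE phases.
\citet{bruno} find the critical inverse temperature $n^{2/(d-1)}$ and a Poisson limit for $n$ independent keys on a sphere.
Our keys are produced by the decoder itself, and their dependence leads to the exponent $2$ and to a random-walk limit.

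\section{Theoretical Analysis}

\subsection{Preliminaries}

Let $t_1,t_2,\dots$ be tokens from a vocabulary $\V$ of finite size $N\ge2$, with embeddings $x^{(0)}_i=e(t_i)\in\R^d$.
A NoPE decoder with $L\ge1$ layers computes
\begin{equation}\label{eq:model}
x_i^{(l)}=F_l\Big(x_i^{(l-1)},\ \frac1i\sum_{j\le i}g_l\big(x_i^{(l-1)},x_j^{(l-1)}\big)\Big).
\end{equation}
For each head, $g_l$ lists the exponentiated score and its product with the value.
The map $F_l$ divides the two averages and applies the position-wise operations.
We only assume that $g_l$ is $C^2$, and that $F_l$ is $C^2$ on $\R^d\times\Omega_l$ for an open convex set $\Omega_l$ containing the range of $g_l$.
This covers all weights, any number of heads, optional residual connections, feed-forward networks with $C^2$ activations, and pre- or post-LayerNorm with the usual stabilizer $\epsilon>0$.

We read out the last hidden states $x_i=x_i^{(L)}$ with the similarity score
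\begin{equation}\label{eq:score}
S_{ij}=\langle u_i,u_j\rangle,\qquad u_i=\nu(x_i),\qquad \nu(x)=Px/|Px|,
\end{equation}
where $P$ subtracts the coordinate mean, and $\nu(x)$ is a fixed unit vector if $Px=0$.
Up to the factor $\sqrt d$, this is the attention score $S^{(L+1)}$ of \citet{kim}.
Theorems \ref{thm:walk}--\ref{thm:length} hold for any matrix $P$.
They therefore also cover the cosine similarity of \citet{zuo} and normalized heads with $W_Q=W_K$.

Given token frequencies $p$, define limiting states by $\bar z^0(a)=e(a)$ and
\[
\bar\mu^l(a)=\sum_b p_b\,g^l_{ab},\qquad \bar z^l(a)=F_l\big(\bar z^{l-1}(a),\bar\mu^l(a)\big),
\]
where $g^l_{ab}=g_l(\bar z^{l-1}(a),\bar z^{l-1}(b))$.
The first-order effect of one more token $b$ on the state of token $a$ is an influence function in the sense of \citet{hampel}.
It is given by $\zeta^0=0$ and
\begin{equation}\label{eq:zeta}
\zeta^l(a,b)=\Big(\partial_1F_l+\partial_2F_l\sum_c p_c\,\partial_1g^l_{ac}\Big)\zeta^{l-1}(a,b)+\partial_2F_l\,\big(g^l_{ab}-\bar\mu^l(a)\big),
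\end{equation}
with the derivatives of $F_l$ taken at $(\bar z^{l-1}(a),\bar\mu^l(a))$.
We drop the superscript $L$, and \emph{we assume throughout that $P\bar z(a)\ne0$ for all $a$}.
Set
\[
\bar u(a)=\nu(\bar z(a)),\qquad \xi_a(b)=D\nu(\bar z(a))\,\zeta(a,b),\qquad W_{i,k}=\sum_{j=i-k+1}^{i}\xi_a(t_j).
\]
By induction, $\sum_bp_b\zeta(a,b)=0$, so $k\mapsto W_{i,k}$ is a centered walk.
Its \emph{dimension} $r_a$ is the dimension of the span of $\{\xi_a(b):b\in\V\}$.

A \emph{Markov source} is a stationary Markov chain on $\V$ of any finite order whose transition probabilities are all positive.
We index it by $\mathbb Z$ and write $p$ for its marginal law.
Examples are i.i.d.\ tokens, always taken with full support, and the stationary output of a softmax language model with a bounded window.

A \emph{standard decoder} uses pre-LayerNorm, residual connections, and a real-analytic activation such as GELU or SiLU.
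It has $d\ge3$, and its head dimensions sum to $d$.
``Almost every'' refers to Lebesgue measure on its weights and embeddings, with the source fixed.

We measure recency with a windowed version of the recency probability of \citet{kim}.

\begin{definition}
For $2\le w<i$, draw a pair $k<k'$ uniformly from $\{1,\dots,w\}$, independently of the tokens.
The recency probability is $\RP=\Pr(S_{i,i-k}>S_{i,i-k'})$.
We write $\RP(a,b)$ for the same probability given $t_i=a$ and $t_{i-k}=t_{i-k'}=b$.
Unless stated otherwise, limits are taken as $i,w\to\infty$ with $w/i\to0$.
\end{definition}

\subsection{LayerNorm}

We first identify the score between two occurrences of the same token.
The main assertion needs no randomness.

\begin{theorem}\label{thm:walk}
Take any token sequence whose empirical frequencies converge to $p$, and fix $a$ and $k\ge1$.
As $i\to\infty$ along positions with $t_i=t_{i-k}=a$,
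\begin{equation}\label{eq:walk}
2i^2\,(S_{i,i-k}-1)=-|W_{i,k}|^2+o(1).
\end{equation}
If the tokens are i.i.d.\ and $\kappa_a=\sum_bp_b|\xi_a(b)|^2$, then
\begin{equation}\label{eq:alibi}
2i^2\,\E\big[S_{i,i-k}-1\mid t_i=t_{i-k}=a\big]\ \to\ -\kappa_a(k-1)-|\xi_a(a)|^2.
\end{equation}
\end{theorem}

The walk in Eq.~\ref{eq:walk} depends on the last $k$ tokens, but not on where they occur.
Eq.~\ref{eq:alibi} is a linear penalty on distance, which is the ALiBi bias, with a slope determined by the weights and the token frequencies.
The complete proof is in Appendix~\ref{app:walk}.

\medskip
\begin{proofsketch}
Let $z_i(a)$ be the state that token $a$ would reach by attending to the first $i$ positions, so that $x_i=z_i(t_i)$.
A new token moves every average in Eq.~\ref{eq:model} by $O(1/i)$.
Following this change through the layers gives $z_i(a)-z_{i-1}(a)=(\zeta(a,t_i)+o(1))/i$.
Hence $u_i-u_{i-k}=(W_{i,k}+o(1))/i$ for a repeated token.
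Both vectors have unit length, so $S_{i,i-k}=1-\frac12|u_i-u_{i-k}|^2$.
\end{proofsketch}

A centered random walk tends to move away from its starting point, whatever its steps are.
This gives a lower bound that does not depend on the weights.
For a Markov source, let $\Sigma_a=\lim_k\Cov(W_{i,k})/k$.
This matrix has rank $r_a$ (Lemma~\ref{lem:ball}), and its effective rank is $\tilde r_a=\operatorname{tr}\Sigma_a/\|\Sigma_a\|_{\rm op}$.

\begin{theorem}\label{thm:rp}
For a Markov source and any decoder with $r_a\ge1$,
\begin{equation}\label{eq:rho}
\RP(a,a)\ \to\ \rho_a:=1-\E\Big[\frac{2Z^2}{Q+4Z^2}\Big],\qquad Q=\frac{|X|^4}{X^\top\Sigma_aX},
\end{equation}
where $X\sim\mathcal N(0,\Sigma_a)$ and $Z\sim\mathcal N(0,1)$ are independent. Moreover,
\[
\rho_a\ \ge\ \max\Big\{\frac23,\ 1-\frac{2}{\tilde r_a+1}\Big\},
\]
and $\rho_a=2/3$ exactly when $r_a=1$.
If $L=1$, then $\RP(a,a)$ also converges for the full window $w=i-1$, to a limit of at least $\rho_a$.
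\end{theorem}

The complete proof is in Appendix~\ref{app:rp}.

\medskip
\begin{proofsketch}
The error in $i(u_i-u_{i-k})\approx W_{i,k}$ has size $k/\sqrt i$, which is $o(\sqrt k)$ throughout the window.
The comparison of two keys therefore reduces to $|B_s|<|B_{s'}|$, for a Brownian motion $B$ and times whose ratio $s/s'$ is uniform.
Conditioning on $B_{s'}-B_s$ gives Eq.~\ref{eq:rho}.
The variable $Q$ dominates a $\chi^2_1$ variable, for which the expectation equals $1/3$.
\end{proofsketch}

The nondegeneracy assumptions exclude only a null set of standard decoders.

\begin{proposition}\label{prop:generic}
For a Markov source and almost every standard decoder, $P\bar z(a)\neq0$ for all $a$, the vectors $\bar u(a)$ are distinct, and $r_a=\min(N-1,d-2)$.
\end{proposition}

In particular, the constant $2/3$ is attained on a binary vocabulary.
We next show that normalization is responsible for the bias.

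\begin{proposition}\label{prop:noln}
Take a Markov source, and replace $S_{ij}$ by $\langle x_i,x_j\rangle$ or by $\langle\tanh x_i,\tanh x_j\rangle$.
For almost every standard decoder, $\RP\to1/2$ and $\RP(a,b)\to1/2$ for all $a,b$.
The same holds for the untied score $\langle u_i,Tu_j\rangle$ with almost every matrix $T$.
\end{proposition}

Each of these scores has a term that is linear in the walk.
That term is asymptotically symmetric and dominates the quadratic one.
LayerNorm removes it from Eq.~\ref{eq:score} by making the query a maximizer of its own score, and an elementwise substitute in the style of \citet{zhu} does not.
Both propositions are proved in Appendix~\ref{app:props}.

\subsection{Residual Connection}

In the simulations of \citet{kim}, residual connections weaken the recency bias.
In long contexts, they confine it to repeated tokens.

\begin{proposition}\label{prop:res}
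Take a Markov source.
\begin{enumerate}
\item[(a)] Suppose that $F_L$ and $g_L$ ignore their first arguments, as for uniform attention without a residual connection. Then $\xi_a$ does not depend on $a$, and Eq.~\ref{eq:walk} holds for all keys. If $r_a\ge1$, then $\RP\to\rho_a\ge2/3$.
\item[(b)] For almost every standard decoder, $\RP(a,b)\to1/2$ whenever $b\ne a$, and
\[
\RP\ \to\ \frac12+\sum_ap_a^3\Big(\rho_a-\frac12\Big)\ \ge\ \frac12+\frac16\sum_ap_a^3 .
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:props} for the proof.

\subsection{Length Generalization}

Theorem~\ref{thm:walk} suggests a correction for the uneven bias: multiply row $i$ of the scores by $i^2$.
For $\lambda>0$, define
\[
A_{ij}=\frac{\exp(\lambda i^2S_{ij})}{\sum_{n=1}^{i}\exp(\lambda i^2S_{in})}\quad(1\le j\le i),\qquad
\omega_{i,k}=\one\{t_{i-k}=a\}\,e^{-\lambda|W_{i,k}|^2/2}\quad(k\ge0),
\]
and set $A_{ij}=0$ for $j\le0$.
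The law of the sequence $(\omega_{i,k})_{k\ge0}$ does not depend on $i$.
No window is imposed here, so a growing number of distant keys compete with the recent ones.
The outcome follows the dichotomy of \citet{polya} between recurrent and transient walks.

\begin{theorem}\label{thm:length}
Take a Markov source and any decoder with $\bar u(b)\ne\bar u(a)$ for all $b\ne a$.
Condition on $t_i=a$, and write $r=r_a$.
\begin{enumerate}
\item[(a)] If $r\ge3$, then $\sum_n\omega_{i,n}<\infty$ almost surely, and
\[
\sum_{k\ge0}\Big|A_{i,i-k}-\frac{\omega_{i,k}}{\sum_{n\ge0}\omega_{i,n}}\Big|\ \to\ 0\quad\text{in probability.}
\]
Let $k^*_i$ be the largest $k\in\{1,\dots,i-1\}$ that maximizes $S_{i,i-k}$. There is a constant $C$ such that, for all $K\ge2$,
\[
\limsup_{i\to\infty}\E\sum_{k>K}A_{i,i-k}\le CK^{1-r/2},\qquad
\limsup_{i\to\infty}\Pr(k^*_i>K)\le C(\log K)^rK^{1-r/2}.
\]
\item[(b)] If $r\le2$, then $A_{i,i-k}\to0$ in probability for every fixed $k\ge0$.
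\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:generic}, almost every standard decoder is in case (a) if $d\ge5$ and $N\ge4$, and in case (b) otherwise.
The bound on $k_i^*$ involves no rescaling: the most similar state in an arbitrarily long context lies at a distance that is bounded in probability.
The complete proof is in Appendix~\ref{app:length}.

\medskip
\begin{proofsketch}
The walk approximation fails at distances comparable to $i$, so distant keys need another argument.
We show that $iu_i$ is a weighted sum of single-token contributions, up to a polylogarithmic error, at every depth.
For a fixed fraction of the most recent tokens, these contributions are close to $\xi_a(t_j)$.
Given the tokens up to position $i-k$, the vector $iu_i$ is thus spread over a scale $\sqrt k$ in $r$ directions.
It lands near $iu_{i-k}$ with probability at most about $k^{-r/2}$, which is summable for $r\ge3$.
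For $r\le2$, recurrence makes $\sum_k\omega_{i,k}$ diverge.
\end{proofsketch}

\subsection{Rotary Positional Encoding}

Finally, let layers $1,\dots,L$ use RoPE, and keep the unrotated read-out of Eq.~\ref{eq:score}.
We assume that the frequencies are nonzero algebraic numbers, as are the usual values $10000^{-2n/d_h}$ for head dimension $d_h$.

\begin{theorem}\label{thm:rope}
For i.i.d.\ tokens, almost every standard decoder with RoPE, and every token $a$,
\[
\lim_{w\to\infty}\ \limsup_{i\to\infty}\ \Big|\RP(a,a)-\frac12\Big|=0 .
\]
Moreover, given $t_i=a$, we have $k_i^*\to\infty$ in probability.
\end{theorem}

Without RoPE, the same order of limits gives at least $2/3$ by Theorem~\ref{thm:rp}.
With RoPE, advancing the query changes its phase relative to every cached key.
The state then moves on the scale $i^{-1/2}$, along an almost periodic Gaussian path, and this motion hides a walk on the scale $i^{-1}$.
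The proof is in Appendix~\ref{app:rope}.

\section{Quantitative Analysis}

The limits above can be evaluated in closed form.
If the $r$ nonzero eigenvalues of $\Sigma_a$ are equal, then $Q\sim\chi_r^2$.
Eq.~\ref{eq:rho} becomes $\rho_a=\frac13+\frac23\E[(1+3y^2)^{-1}]$, where $y$ is one coordinate of a uniform point on the unit sphere of $\R^{r+1}$.
Table~\ref{tab} lists the first values.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & $r=1$ & $r=2$ & $r=3$ & any $\Sigma_a$ with $\tilde r_a\ge199$\\\hline
$\rho_a$ & $2/3$ & $1/3+2\pi/(9\sqrt3)\approx0.736$ & $7/9$ & $\ge0.99$
\end{tabular}
\caption{Limiting recency probability among repeats. The first three columns are for isotropic walks.}\label{tab}
\end{table}

The proof of Theorem~\ref{thm:rp} also gives the limit for two prescribed distances $1\ll k<k'\ll i$ with a fixed ratio.
It equals $\E\,\Phi(\frac12\sqrt{Q(k'/k-1)})$, where $\Phi$ is the normal distribution function.
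It is at least $\frac12+\frac1\pi\arctan(\frac12\sqrt{k'/k-1})$, its value for $Q\sim\chi_1^2$.
For example, a repeat outscores one five times as far away with limiting probability at least $3/4$.

To see the effect of anisotropy, take one layer that outputs the running mean of the embeddings.
Let the $N$ tokens be i.i.d.\ and equiprobable, with centered unit embeddings of pairwise cosine $\alpha\in[0,1)$ and mean $\bar e$.
Then $\xi_a(b)=(e(b)-\bar e)/|\bar e|$.
The walk is isotropic of dimension $N-1$, and
\[
\kappa_a=\frac{(1-\alpha)(N-1)}{1+\alpha(N-1)} .
\]
In this example, anisotropy lowers the ALiBi slope and leaves the limiting recency probability unchanged.

\section{Conclusion}

We described the long-context recency bias of normalized similarity scores in NoPE decoders of any fixed depth and width.
Causal averaging makes the state of each token follow a walk, and LayerNorm makes the score between repeats measure its squared displacement.
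For nondegenerate weights and Markov sources, this gives a recency probability of at least $2/3$ among repeats in sublinear windows.

The dependence on absolute position noted by \citet{kim} reduces, on repeats and to leading order, to one factor per row.
The fading reported by \citet{dawes} is consistent with this: the score differences shrink, but their ordering persists.
When the walk has dimension at least three, restoring their scale yields a relative attention pattern without a positional encoding or a window.

\section*{Limitations}

The layers are general, but the read-out is a similarity score with exact normalization.
Proposition~\ref{prop:noln} shows that a generic untied head does not inherit the bias.
The rescaled head is applied only after the last layer, and we do not analyze stacks of such heads.
For $L\ge2$, we do not determine the recency probability in windows proportional to $i$.
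All results are asymptotic for a fixed finite vocabulary, and the constants depend on the weights and the source.
The required lengths may be very large, especially in Theorem~\ref{thm:rope}, and score differences of order $i^{-2}$ need growing numerical precision.
We report no experiments and make no claim about task performance.

\appendix
\section{Proofs}

Constants may depend on the decoder, the source, $\lambda$, and a moment order $q\ge2$, but never on positions.
We write $\|\cdot\|_q$ for the $L^q$ norm and $(My)_i=\frac1i\sum_{j=1}^iy_j$ for the Ces\`aro average.
Let $\eta_j=\one_{t_j}-p\in\R^\V$, where $\one_b$ is a coordinate vector.
Define $z_i^0(a)=e(a)$ and
\[
\mu_i^l(a)=\frac1i\sum_{j\le i}g_l\big(z_i^{l-1}(a),x_j^{(l-1)}\big),\qquad z_i^l(a)=F_l\big(z_i^{l-1}(a),\mu_i^l(a)\big).
\]
Then $x_i^{(l)}=z_i^l(t_i)$.
By induction on $l$, all arguments of $F_l$ and $g_l$, including their limiting values, lie in fixed compact convex subsets of their domains.
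Taylor remainders are therefore uniform.

\subsection{Proof of Theorem \ref{thm:walk}}\label{app:walk}

Let $\varepsilon_i^0=|(M\eta)_i|+1/i$ and $\varepsilon^l=\varepsilon^{l-1}+M\varepsilon^{l-1}$.
These sequences are bounded, and they tend to zero if the token frequencies converge to $p$.

\begin{lemma}\label{lem:step}
For every token sequence, layer $l$, and token $a$,
\[
|z_i^l(a)-\bar z^l(a)|\le C\varepsilon_i^l\quad(i\ge1),\qquad
\big|i\big(z_i^l(a)-z_{i-1}^l(a)\big)-\zeta^l(a,t_i)\big|\le C\varepsilon_i^l\quad(i\ge2).
\]
In particular, $|z_i^l(a)-z_{i-1}^l(a)|\le C/i$.
\end{lemma}

\begin{proof}
Both left sides vanish for $l=0$.
Assume the claims for $l-1$, and abbreviate $z=z^{l-1}$, $\bar z=\bar z^{l-1}$, $x_j=z_j(t_j)$, $g=g_l$, and $\mu_i=\mu_i^l(a)$.
For every $C^1$ function $f$, the first claim gives
\begin{equation}\label{eq:avg}
\frac1i\sum_{j\le i}f(z_i(a),x_j)=\sum_bp_bf(\bar z(a),\bar z(b))+O(\varepsilon_i^l).
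\end{equation}
With $f=g$ we obtain $\mu_i=\bar\mu^l(a)+O(\varepsilon_i^l)$, and hence the first claim for $l$.
Next,
\[
i(\mu_i-\mu_{i-1})=g(z_i(a),x_i)-\mu_{i-1}+\sum_{j<i}\big[g(z_i(a),x_j)-g(z_{i-1}(a),x_j)\big].
\]
Since $|z_i(a)-z_{i-1}(a)|\le C/i$, the right side is bounded, so $\mu_{i-1}=\mu_i+O(1/i)$.
By Taylor's theorem, the last sum equals
\[
\Big(\frac1i\sum_{j\le i}\partial_1g(z_i(a),x_j)\Big)\,i\big(z_i(a)-z_{i-1}(a)\big)+O(1/i).
\]
Eq.~\ref{eq:avg} with $f=\partial_1g$ and the induction hypothesis now give
\[
i(\mu_i-\mu_{i-1})=g^l_{at_i}-\bar\mu^l(a)+\sum_cp_c\,\partial_1g^l_{ac}\,\zeta^{l-1}(a,t_i)+O(\varepsilon_i^l).
\]
On the segment joining $(z_{i-1}(a),\mu_{i-1})$ to $(z_i(a),\mu_i)$, the derivative of $F_l$ is within $O(\varepsilon_i^l)$ of its limiting value.
Integrating along this segment and using Eq.~\ref{eq:zeta} proves the second claim.
\end{proof}

\paragraph{Moment bounds.}
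Take a Markov source and let $\mathcal F_j=\sigma(t_n:n\le j)$.
If $c_j$ is a real $\mathcal F_j$-measurable variable for each $j$, then
\begin{equation}\label{eq:mom}
\Big\|\sum_{j=n}^{n'}c_j\eta_j\Big\|_q\le C\Big(\sum_{j=n}^{n'}\|c_j\|_q^2\Big)^{1/2}+C\sum_{j=n+1}^{n'}\|c_j-c_{j-1}\|_q .
\end{equation}
To see this, note that $\psi_j=\sum_{h\ge1}\E[\eta_{j+h}\mid\mathcal F_j]$ is bounded, because the source mixes geometrically.
Thus $\eta_j=\chi_j+\psi_{j-1}-\psi_j$, where the $\chi_j$ are bounded martingale differences.
Summation by parts bounds the terms containing $\psi$.
In $\sum_jc_j\chi_j$, bound the first term directly and replace $c_j$ by $c_{j-1}$ in the others, at a cost bounded by the last sum in Eq.~\ref{eq:mom}.
Then use the inequality $\|\sum_jd_j\|_q\le C(\sum_j\|d_j\|_q^2)^{1/2}$ for martingale differences \citep{burkholder}.

Taking $c_j=1$ gives $\|\varepsilon_i^l\|_q\le Ci^{-1/2}$ for $l=0$, and hence for all $l$.
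For $k\le i/2$, Lemma~\ref{lem:step} shows that $i(z_i(a)-z_{i-k}(a))$ is within $Ck/\sqrt i$ in $L^q$ of $\sum_{j=i-k+1}^i(i/j)\zeta(a,t_j)$.
Since $\zeta(a,\cdot)$ has mean zero, $\zeta(a,t_j)$ is a linear function of $\eta_j$.
By Eq.~\ref{eq:mom} with $c_j=i/j-1$, replacing $i/j$ by $1$ costs $O(k^{3/2}/i)$. Therefore
\begin{equation}\label{eq:meso}
\Big\|i\big(z_i(a)-z_{i-k}(a)\big)-\sum_{j=i-k+1}^i\zeta(a,t_j)\Big\|_q\le \frac{Ck}{\sqrt i}\qquad(k\le i/2).
\end{equation}

\paragraph{Normalization.}
Choose a smooth map $\tilde\nu$ that agrees with $\nu$ near every $\bar z(b)$, and set $v_i(a)=\tilde\nu(z_i(a))$.
Replacing $F_L$ by $\tilde\nu\circ F_L$ preserves the smoothness assumptions.
Lemma~\ref{lem:step}, Eq.~\ref{eq:meso}, and Lemma~\ref{lem:lin} below thus also hold with $v_i(a),\bar u(a),\xi_a(b)$ in place of $z_i(a),\bar z(a),\zeta(a,b)$.
If the frequencies converge, then $u_j=v_j(t_j)$ for all large $j$.
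For a Markov source, the moment bounds give
\begin{equation}\label{eq:bad}
\Pr\big(u_j\ne v_j(t_j)\big)\le Cj^{-q}\quad\text{for every }q.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
Summing $k$ increments in Lemma~\ref{lem:step} gives $i(v_i(a)-v_{i-k}(a))=W_{i,k}+o(1)$.
Since $2(1-S_{ij})=|u_i-u_j|^2$, Eq.~\ref{eq:walk} follows.
For i.i.d.\ tokens, $i|v_i(a)-v_{i-k}(a)|$ is bounded and the conditioning event has probability $p_a^2$.
Together with Eq.~\ref{eq:bad}, this allows us to take conditional expectations.
Given the event, $W_{i,k}$ is $\xi_a(a)$ plus $k-1$ independent centered steps, so its second moment is $|\xi_a(a)|^2+(k-1)\kappa_a$.
\end{proof}

\subsection{Linearization and Anti-Concentration}

Both lemmas in this subsection assume a Markov source.
Write $\delta_i^l=(z_i^l(a)-\bar z^l(a))_{a\in\V}$.

\begin{lemma}\label{lem:lin}
There are deterministic matrices $\Gamma^l_1,\dots,\Gamma^l_l$ with $\Gamma_1^l(\one_b-p)=\zeta^l(\cdot,b)$ such that
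\[
\Big\|\delta_i^l-\sum_{s=1}^l\Gamma_s^l(M^s\eta)_i\Big\|_q\le\frac{C\log^l(2i)}{i}.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta^{l-1}$ and $g=g^l$. Taylor's theorem gives
\[
\mu_i^l(a)=\frac1i\sum_{j\le i}\sum_b(p_b+\eta_{j,b})\Big[g_{ab}+\partial_1g_{ab}\,\delta_i(a)+\partial_2g_{ab}\,\delta_j(b)+O(|\delta_i|^2+|\delta_j|^2)\Big].
\]
We have $\|\delta_j\|_{2q}\le Cj^{-1/2}$ and $|\delta_j-\delta_{j-1}|\le C/j$.
The quadratic remainders therefore contribute $O(\log(2i)/i)$ in $L^q$.
The products $(M\eta)_{i,b}\,\delta_i(a)$ contribute $O(1/i)$, by the Cauchy--Schwarz inequality.
The sums $\frac1i\sum_j\eta_{j,b}\,\delta_j(b)$ contribute $O(\log(2i)/i)$, by Eq.~\ref{eq:mom}.
Expanding $F_l$ adds another error of order $1/i$. Hence
\begin{equation}\label{eq:rec}
\delta_i^l=\mathsf A\,\delta_i^{l-1}+\mathsf B\,(M\delta^{l-1})_i+\mathsf C\,(M\eta)_i+O_{L^q}\big(\log(2i)/i\big)
\end{equation}
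for deterministic matrices $\mathsf A,\mathsf B,\mathsf C$.
Here $\mathsf A$ is block diagonal, and its block $a$ is the matrix multiplying $\zeta^{l-1}$ in Eq.~\ref{eq:zeta}.
Block $a$ of $\mathsf C(\one_b-p)$ is $\partial_2F_l\,(g_{ab}-\bar\mu^l(a))$.

Now induct from $\delta^0=0$, using that $M$ maps $\log^{l-1}(2j)/j$ to $O(\log^l(2i)/i)$.
The coefficient of $M\eta$ satisfies $\Gamma_1^l=\mathsf A\Gamma_1^{l-1}+\mathsf C$, which is the recursion in Eq.~\ref{eq:zeta}.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $f:\V\to\R^r$ have mean zero under $p$, with values that span $\R^r$.
There are $c,C>0$ with the following property.
Let $I$ be an interval of $n$ positions, let $f_j:\V\to\R^r$ satisfy $\max_b|f_j(b)-f(b)|\le c$, and put $G=\sum_{j\in I}f_j(t_j)$.
Then $\Cov(G)\succeq cn\,\mathrm{Id}$.
For every $R\ge1$ and every function $Y$ of the tokens outside $I$,
\[
\Pr(|G-Y|\le R)\le C\,(R/\sqrt n)^r .
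\]
\end{lemma}

\begin{proof}
Let the source have order $m\ge1$ and transition probabilities at least $\beta>0$.
Choose $J\subset I$ with spacing $m+1$ and $|J|\ge n/(m+1)$, and condition on all tokens outside $J$.
Each transition probability involves at most one position of $J$, and each position appears in $m+1$ of them.
The tokens in $J$ are thus conditionally independent, and each takes every value with probability at least $\beta^{m+1}/N$.

The differences $f(b)-f(b')$ span $\R^r$, since $f$ has mean zero.
For small $c$, each $f_j(t_j)$ with $j\in J$ is therefore bounded and has conditional covariance at least $c'\,\mathrm{Id}$.
This gives the covariance bound.
Let $\varphi_j$ be its conditional characteristic function, and let $t_j'$ be a conditionally independent copy of $t_j$.
For $|h|\le h_0$, with $h_0$ a small constant,
\[
|\varphi_j(h)|^2=\E\cos\langle h,f_j(t_j)-f_j(t_j')\rangle\le e^{-c''|h|^2}.
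\]
The inequality of \citet{esseen} bounds the mass of any ball of radius $R$ by $C_rR^r\int_{|h|\le1/R}|\varphi(h)|\,dh$, where $\varphi$ is the characteristic function.
Apply it conditionally, with radius $\max(R,1/h_0)$.
The integral is $O(n^{-r/2})$.
\end{proof}

Applying the lemma to $\xi_a$, viewed as a map into its span, shows that $\Sigma_a$ has rank $r_a$.

\subsection{Proof of Theorem \ref{thm:rp}}\label{app:rp}

\begin{proof}
Let $k/w\to s$ and $k'/w\to s'$, where $0<s<s'<1$.
From the sums $W_{i,k}$ and $W_{i,k'}-W_{i,k}$, delete the terms within distance $w^{1/4}$ of the positions $i$, $i-k$, and $i-k'$.
This changes them by $o(\sqrt w)$.
By geometric mixing, the joint law of the two remaining blocks and the three tokens is within $o(1)$ in total variation of the product of their laws.
The central limit theorem for finite Markov chains then shows that, given any values of the three tokens,
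\[
(W_{i,k},W_{i,k'})/\sqrt w\ \Rightarrow\ (B_s,B_{s'}),
\]
where $B$ is a Brownian motion with covariance $\Sigma_a$.
The error in Eq.~\ref{eq:meso} is $O(w/\sqrt i)=o(\sqrt w)$.
With Eq.~\ref{eq:bad}, the pair $i(u_i-u_{i-k},u_i-u_{i-k'})/\sqrt w$ has the same limit when all three tokens equal $a$.

Write $B_s=\sqrt s\,X'$ and $B_{s'}-B_s=\sqrt{s'-s}\,X$, with $X,X'$ independent and $\mathcal N(0,\Sigma_a)$.
The variable $Z=-\langle X,X'\rangle/\sqrt{X^\top\Sigma_aX}$ is standard normal and independent of $X$, and
\[
|B_{s'}|^2-|B_s|^2=(s'-s)|X|^2-2Z\sqrt{s(s'-s)\,X^\top\Sigma_aX}.
\]
This is almost surely nonzero, and it is positive exactly when
\begin{equation}\label{eq:win}
2Z<\sqrt{Q\,(s'/s-1)}.
\end{equation}
By bounded convergence, $\RP(a,a)$ tends to the probability of this event when $(s,s')$ is uniform on $\{0<s<s'<1\}$.
The ratio $s/s'$ is then uniform on $(0,1)$.
The event fails when $Z>0$ and $s/s'\ge Q/(Q+4Z^2)$, which has probability $\frac12\E[4Z^2/(Q+4Z^2)]$.
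This proves Eq.~\ref{eq:rho}.

Let $1=\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $\Sigma_a/\|\Sigma_a\|_{\rm op}$, which sum to $\tilde r_a$. Then
\[
Q\ \ge\ |X|^2/\|\Sigma_a\|_{\rm op}\ =\ \sum_n\tau_nZ_n^2\ \ge\ Z_1^2
\]
for independent standard normal variables $Z_n$.
We have $Q=Z_1^2$ if $r_a=1$, and $Q>Z_1^2$ almost surely otherwise.
In polar coordinates,
\[
\E\frac{2Z^2}{Z_1^2+4Z^2}=\frac1{2\pi}\int_0^{2\pi}\frac{2\sin^2y}{1+3\sin^2y}\,dy=\frac13 .
\]
This gives $\rho_a\ge2/3$ and the equality case.
Next, $1+2y\tau\ge(1+2y)^\tau$ for $y\ge0$ and $\tau\in[0,1]$, so
\[
\frac{1-\rho_a}{2}\le\int_0^\infty\E\big[Z^2e^{-y(Z^2+Q)}\big]dy\le\int_0^\infty(1+2y)^{-(3+\tilde r_a)/2}\,dy=\frac1{\tilde r_a+1}.
\]

Finally, let $L=1$ and $w=i-1$.
Lemma~\ref{lem:lin} gives $v_j(a)=\bar u(a)+\frac1j\sum_{n\le j}\xi_a(t_n)+O_{L^2}(\log(2j)/j)$.
The same blocking argument gives $\sqrt i\,(u_{i-k}-u_i)\Rightarrow B_{1-s}/(1-s)-B_1$, jointly for $s$ and $s'$.
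For $s\le s'$, this process has covariance $\frac{s}{1-s}\Sigma_a$, so it is a Brownian motion at time $s/(1-s)$.
The time change increases the ratio of the two times in Eq.~\ref{eq:win}.
The limit therefore exists and is at least $\rho_a$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:generic}, \ref{prop:noln}, and \ref{prop:res}}\label{app:props}

\begin{proof}
In Proposition~\ref{prop:res}(a), the quantities $z_i(a)$, $\bar z(a)$, and $\zeta(a,\cdot)$ do not depend on $a$.
The proofs of Eqs.~\ref{eq:walk} and \ref{eq:rho} then apply to all values of the query and key tokens, which proves this part.

\emph{Two criteria.}
Consider a score $\sigma(x_i,x_j)$ that is $C^1$ near the points $(\bar z(a),\bar z(b))$, and let $\gamma_{ab}$ be its gradient there in the second argument.
Suppose that
\begin{equation}\label{eq:grad}
\langle\gamma_{ab},\zeta(b,c)\rangle\ne0\quad\text{for some }c .
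\end{equation}
Given $t_i=a$ and $t_{i-k}=t_{i-k'}=b$, the two scores differ by $\langle\gamma_{ab}+o_{\Pr}(1),\,z_{i-k}(b)-z_{i-k'}(b)\rangle$, with probability tending to one.
By Eq.~\ref{eq:meso} and the blocking argument, $i/\sqrt w$ times this difference has a centered normal limit.
Its variance is positive by Lemma~\ref{lem:ball} with $r=1$. Hence $\RP(a,b)\to1/2$.

Suppose next that
\begin{equation}\label{eq:dist}
\sigma(\bar z(a),\bar z(b))^2\ne\sigma(\bar z(a),\bar z(b'))^2\quad\text{for all $a$ and all }b\ne b' .
\end{equation}
For different key tokens, the limiting scores then decide the comparison.
The three tokens are asymptotically independent with law $p$, so the orders $(b,b')$ and $(b',b)$ have the same limiting probability.
The nearer key wins in exactly one of them, and these cases contribute $1/2$ on average.

It remains to verify, for almost all parameters, Proposition~\ref{prop:generic}, Eq.~\ref{eq:dist}, and Eq.~\ref{eq:grad}.
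For the score of Eq.~\ref{eq:score}, we need Eq.~\ref{eq:grad} only when $b\ne a$.

\emph{Genericity.}
In a standard decoder, $\bar z$ and $\zeta$ are real-analytic in the parameters, and
$D\nu(x)=(|Px|^2P-Pxx^\top P)/|Px|^3$.
Set the untied score aside for now.
After clearing denominators, each condition says that a real-analytic function is nonzero; for a lower bound on a rank we use a sum of squared minors.
Distinctness of the $\bar u(a)$ follows from Eq.~\ref{eq:dist}.
A real-analytic function that is not identically zero vanishes only on a null set, so one example for each condition suffices.

Make all feed-forward outputs, and all attention outputs after the first layer, equal to zero.
In the first layer, take unit gains, zero biases, zero queries, and a combined value--output matrix $\tau U$, where $U$ is an arbitrary $d\times d$ matrix.
With $y_b=\mathrm{LayerNorm}(e(b))$ and $\bar y=\sum_bp_by_b$,
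\[
\bar z(a)=e(a)+\tau U\bar y,\qquad\zeta(a,b)=\tau U(y_b-\bar y).
\]
By taking $\tau\neq0$ small, it suffices to check each condition with $\bar z=e$ and $\zeta(a,b)=U(y_b-\bar y)$.
For generic embeddings, $Pe(a)\ne0$ and Eq.~\ref{eq:dist} holds.
The required gradients are also nonzero; for Eq.~\ref{eq:score} this is because $\nu(e(a))\ne\pm\nu(e(b))$ when $d\ge3$.

LayerNorm maps onto an open ball in a hyperplane, so the vectors $y_b-\bar y$ generically span a space of dimension $\min(N-1,d-1)$.
A suitable $U$ thus gives Eq.~\ref{eq:grad}.
Since $D\nu(e(a))$ has rank $d-2$, a suitable $U$ also gives $r_a=\min(N-1,d-2)$.
This is the largest possible value, because $\sum_bp_b\xi_a(b)=0$.

For the untied score, Eq.~\ref{eq:grad} reads $\langle\bar u(a),T\xi_b(c)\rangle\ne0$, and Eq.~\ref{eq:dist} reads $\langle\bar u(a),T(\bar u(b)\pm\bar u(b'))\rangle\ne0$.
We have shown that $r_b\ge1$ and $\bar u(b)\ne\pm\bar u(b')$ almost everywhere.
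These conditions therefore exclude only finitely many hyperplanes of matrices $T$.
The two criteria and Theorem~\ref{thm:rp} now give Propositions~\ref{prop:noln} and \ref{prop:res}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:length}}\label{app:length}

\begin{proof}
Put $\Delta_{i,k}=i|u_i-u_{i-k}|$ and $\tilde\omega_{i,k}=e^{-\lambda\Delta_{i,k}^2/2}$ for $0\le k<i$.
Then $A_{i,i-k}=\tilde\omega_{i,k}/\sum_n\tilde\omega_{i,n}$.
Given $t_i=a$, Theorem~\ref{thm:walk} and the assumption $\bar u(b)\ne\bar u(a)$ imply
\begin{equation}\label{eq:fixed}
\tilde\omega_{i,k}-\omega_{i,k}\to0\quad\text{in probability for each fixed }k .
\end{equation}

\emph{Part (a): near keys.}
Let $k\le i^{1/4}$ and $R\ge1$, with $i$ large.
We use Lemma~\ref{lem:step} and Eqs.~\ref{eq:meso} and \ref{eq:bad} with a high moment.
Outside an event of probability $O(i^{-2})$, the following holds when $t_i=a$.
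If $t_{i-k}=a$, then $\Delta_{i,k}\ge|W_{i,k}|-1$.
If $t_{i-k}\ne a$, then $\Delta_{i,k}\ge ci\ge|W_{i,k}|$.
By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:near}
\Pr(t_i=a,\ \Delta_{i,k}\le R)\le CR^rk^{-r/2}+Ci^{-2}.
\end{equation}

\emph{Far keys.}
Let $i^{1/4}<k<i$.
Apply Lemma~\ref{lem:lin} to $v_i$, and let $\Gamma_s$ be block $a$ of the resulting matrices.
Outside an event of probability $O(i^{-2})$,
\[
\Big|i\,v_i(a)-i\,\bar u(a)-\sum_{j\le i}f_{ij}(t_j)\Big|\le i^{1/48},\qquad
f_{ij}(b)=\sum_{s=1}^L i\,(M^s)_{ij}\,\Gamma_s(\one_b-p).
\]
Here $iM_{ij}=1$ and $\Gamma_1(\one_b-p)=\xi_a(b)$. For $s\ge2$,
\[
i\,(M^s)_{ij}=\sum_{j\le n_1\le\dots\le n_{s-1}\le i}\frac1{n_1\cdots n_{s-1}}\le\Big(\sum_{n=j}^i\frac1n\Big)^{s-1}.
\]
For a small fixed $c_0>0$, the functions $f_{ij}$ with $j>(1-c_0)i$ are thus as close to $\xi_a$ as Lemma~\ref{lem:ball} requires.
Let $I$ consist of the last $\min(k,\lfloor c_0i\rfloor)$ positions up to $i$, so that $|I|\ge c_0k/2$.
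The key $u_{i-k}$ depends only on tokens before $I$.
Projecting onto the span of $\xi_a$ and applying Lemma~\ref{lem:ball} and Eq.~\ref{eq:bad} gives
\begin{equation}\label{eq:far}
\Pr(t_i=a,\ \Delta_{i,k}\le R)\le C(R+i^{1/48})^rk^{-r/2}+Ci^{-2}.
\end{equation}

\emph{Summation.}
For $r\ge3$ we have $r/2-1\ge r/6$, so $\sum_{k>i^{1/4}}k^{-r/2}\le Ci^{-r/24}$.
From now on, we condition on $t_i=a$.
Eqs.~\ref{eq:near} and \ref{eq:far} yield, for all $R\ge1$,
\begin{equation}\label{eq:tail}
\sum_{K<k<i}\Pr(\Delta_{i,k}\le R)\le CR^r\big(K^{1-r/2}+i^{-1/16}\big).
\end{equation}
Since $e^{-\lambda\Delta^2/2}\le\sum_{R=1}^\infty e^{-\lambda(R-1)^2/2}\,\one\{\Delta\le R\}$, it follows that
\[
\E\sum_{K<k<i}\tilde\omega_{i,k}\le C\big(K^{1-r/2}+i^{-1/16}\big).
\]
In the same way, Lemma~\ref{lem:ball} gives $\E\sum_{k>K}\omega_{i,k}\le CK^{1-r/2}$.
With Eq.~\ref{eq:fixed}, these bounds show that $\tilde\omega_{i,\cdot}-\omega_{i,\cdot}\to0$ in $\ell^1$, in probability.
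Both sequences have sum at least $\tilde\omega_{i,0}=\omega_{i,0}=1$.
Normalizing therefore proves the convergence of $A$ and its tail bound.

The probability that $a$ is absent from the $n$ positions before $i$ decays exponentially in $n$.
Choose $n=O(\log K)$ so that it is at most $K^{-r}$.
If $a$ is present, Theorem~\ref{thm:walk} gives $\Delta_{i,k^*_i}\le R:=n\max_b|\xi_a(b)|+1$, except with probability $o(1)$.
Eq.~\ref{eq:tail} with this $R$ proves the bound on $k_i^*$.

\emph{Part (b).}
Let the source have order $m\ge1$.
Read backward from $i$, its $m$-grams form an irreducible finite Markov chain.
Condition on the $m$-gram ending at $i$, and let $0=k_0<k_1<\cdots$ be the distances at which it recurs.
Then $t_{i-k_n}=a$.
By the strong Markov property, $(W_{i,k_n})_n$ has i.i.d.\ increments.
They have finite variance because return times have exponential tails.
Their mean is the mean return time multiplied by $\sum_bp_b\xi_a(b)=0$.

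A centered random walk with finite variance in dimension at most two returns infinitely often to every neighborhood of the origin \citep{chung}.
Hence $\sum_k\omega_{i,k}=\infty$ almost surely.
For every $K<i$, we have $A_{i,i-k}\le1/\sum_{n\le K}\tilde\omega_{i,n}$.
Let $i\to\infty$ using Eq.~\ref{eq:fixed}, and then let $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rope}}\label{app:rope}

\begin{proof}
Let $\theta$ be the vector of frequencies modulo $2\pi$, and let $\T$ be the closure of $\mathbb Z\theta$, with normalized Haar measure.
Since $\pi$ is transcendental, an integer combination of the frequencies lies in $2\pi\mathbb Q$ only if it is zero.
Thus $\T$ is a connected torus, each coordinate ranges over a full circle, and the multiples of $k\theta$ are dense in $\T$ for every $k\ge1$.
We use Weyl's equidistribution theorem: the averages of a continuous function along $\psi,\psi+\theta,\psi+2\theta,\dots$ converge to its integral, uniformly in $\psi\in\T$.

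With RoPE, the summand in Eq.~\ref{eq:model} becomes $g_l((i-j)\theta;x_i,x_j)$, which is real-analytic in the phase.
Define $z_i^l(a)$ accordingly, and define $\bar z^l(a)$ with $g_l$ averaged over $\T$.

\emph{Deterministic part.}
Let $\bar z_i^0(a)=e(a)$ and
\[
\bar z_i^l(a)=F_l\Big(\bar z_i^{l-1}(a),\ \frac1i\sum_{j\le i}\sum_bp_b\,g_l\big((i-j)\theta;\bar z_i^{l-1}(a),\bar z_j^{l-1}(b)\big)\Big).
\]
Equidistribution and induction give $\bar z_i^l\to\bar z^l$.
Let $h_i^l=|\bar z_i^l-\bar z_{i-1}^l|$.
Pairing the terms at equal distance from the query gives $h_i^l\le C(h_i^{l-1}+\frac1i\sum_{j=2}^ih_j^{l-1}+\frac1i)$.
Hence $h_i^l\le C\log^l(2i)/i=o(i^{-1/2})$.

\emph{Fluctuations.}
In this proof, put $\delta_i^l=z_i^l-\bar z_i^l$.
The random average and its deterministic counterpart differ by $O(|\delta_i^{l-1}|+(M|\delta^{l-1}|)_i)$, plus an average of independent, bounded, centered terms.
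Thus $\|\delta_i^l\|_q\le Ci^{-1/2}$ by induction.
Another induction shows that changing $t_j$ moves each $z_j^l(b)$ by $O(1/j)$.
So $\delta_j^l$ is within $O(1/j)$ of an $\mathcal F_{j-1}$-measurable vector.
Orthogonality of martingale differences then gives $\|\sum_{j\le i}c_{ij}\eta_{j,b}\delta_j^l\|_2=O(\log(2i))$ for all bounded deterministic $c_{ij}$.

We can now expand around $\bar z_i$ and $\bar z_j$ as in Lemma~\ref{lem:lin}, with the same three error terms.
Replacing these points by $\bar z$ in the coefficients costs $o(i^{-1/2})$ in $L^2$.
The coefficient of $\delta_i^{l-1}$ converges by equidistribution. We obtain
\[
\delta_i^l=\mathsf A_l\delta_i^{l-1}+\frac1i\sum_{j\le i}\big[\mathsf B_l((i-j)\theta)\,\delta_j^{l-1}+\mathsf C_l((i-j)\theta)\,\eta_j\big]+o_{L^2}(i^{-1/2}),
\]
where $\mathsf B_l$ and $\mathsf C_l$ are real-analytic on $\T$.
Define $\mathsf K^0=0$ and
\[
\mathsf K^l(\phi,s)=\mathsf A_l\mathsf K^{l-1}(\phi,s)+\mathsf C_l(\phi)+\int_s^1\!\!\int_\T\mathsf B_l(\phi-\psi)\,\mathsf K^{l-1}(\psi,s/y)\,d\psi\,\frac{dy}y .
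\]
This is a polynomial in $\log s$ of degree less than $l$, with coefficients analytic in $\phi$. We claim that
\begin{equation}\label{eq:ropelin}
\delta_i^l=\frac1i\sum_{j\le i}\mathsf K^l\big((i-j)\theta,j/i\big)\,\eta_j+o_{L^2}(i^{-1/2}).
\end{equation}
Substitute the claim for $l-1$ into the recursion, noting that $M$ preserves $o(i^{-1/2})$.
The term containing $\mathsf B_l$ gives $\eta_j/i$ the coefficient
\[
\sum_{n=j}^i\frac1n\,\mathsf B_l((i-n)\theta)\,\mathsf K^{l-1}\big((n-j)\theta,j/n\big).
\]
For each $c>0$, equidistribution shows that this differs from the double integral by $o(1)$, uniformly in $j\ge ci$.
Both are $O((1+\log(i/j))^l)$.
The positions $j<ci$ therefore contribute at most $Ci^{-1/2}(\int_0^c(1+\log(1/s))^{2l}ds)^{1/2}$ in $L^2$.
Letting $c\to0$ proves Eq.~\ref{eq:ropelin}.

\emph{Gaussian limit.}
Let $\mathsf K_a$ be block $a$ of $\mathsf K^L$.
Set $H=D\nu(\bar z(a))\,\mathsf K_a\,\Cov(\eta_1)^{1/2}$ and $H_\phi(\psi,s)=H(\psi-\phi,s)-H(\psi,s)$.
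After multiplication by $\sqrt i$, the summands in Eq.~\ref{eq:ropelin} are independent and uniformly $o(1)$.
Their summed covariances converge by equidistribution, with the same truncation at $j=ci$.
For fixed $w$, the Lindeberg central limit theorem gives
\[
\big(\sqrt i\,(v_{i-k}(a)-v_i(a))\big)_{k\le w}\ \Rightarrow\ \big(Y(k\theta)\big)_{k\le w},
\]
where $Y$ is a centered Gaussian field with $\E\,Y(\phi)Y(\phi')^\top=\int_0^1\int_\T H_\phi H_{\phi'}^\top\,d\psi\,ds$.
The last $w+1$ tokens contribute $o(1)$, so conditioning on them does not change this limit.

\emph{Nondegeneracy.}
As in Appendix~\ref{app:props}, for almost all parameters $P\bar z(a)\ne0$ and the $\bar u(a)$ are distinct.
We claim that $H(\cdot,1)$ is also nonconstant for almost all parameters.
It is analytic in them after clearing the denominator of $D\nu$, so one example suffices.

Keep only one head of the first layer, with a rank-one value--output matrix $\tau U$.
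Choose embeddings for which the $y_c$ are distinct and have the same nonzero norm, and two of them, $y_b$ and $y_{b'}$, are linearly independent.
Choose $W_Q$ and $W_K$ so that query $a$ gives key $b$ the score $\cos\phi_1$ and key $b'$ the score $0$. Then
\[
\mathsf K_a(\phi,1)(\one_b-\one_{b'})=c\,\tau\,U\big[e^{\cos\phi_1}(y_b-\hat y)-(y_{b'}-\hat y)\big],
\]
where $c>0$, and $\hat y$ is an average of the $y_c$ with positive weights that do not depend on $\tau U$.
Strict convexity gives $y_b\ne\hat y$.
Choose $U$ with $D\nu(e(a))U(y_b-\hat y)\ne0$, and take $\tau\neq0$ small.
Since $\one_b-\one_{b'}$ lies in the range of $\Cov(\eta_1)$, the claim follows.

The function $V(\phi)=\E|Y(\phi)|^2$ is analytic, and $V(0)=0$.
If $V(k\theta)=0$ for some $k\ge1$, then $H(\cdot,1)$ is invariant under translation by $k\theta$, and hence constant.
Thus $V(k\theta)>0$ for all $k\ge1$.

\emph{Recency probability.}
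The set $E=\{(\phi,\phi'):V(\phi)=V(\phi')\}$ is closed and null, because $V$ is analytic and nonconstant.
Outside $E$, the difference $|Y(\phi)|^2-|Y(\phi')|^2$ is a Gaussian quadratic form with nonzero mean, so it is almost surely nonzero.
There, $f(\phi,\phi')=\Pr(|Y(\phi)|<|Y(\phi')|)$ is continuous and satisfies $f(\phi,\phi')+f(\phi',\phi)=1$.
For $(k\theta,k'\theta)\notin E$, the repeat at distance $k$ outscores the repeat at distance $k'$ with limiting probability $f(k\theta,k'\theta)$.
As $w\to\infty$, the pairs $(k\theta,k'\theta)$ with $k<k'\le w$ equidistribute in $\T^2$.
The fraction lying in $E$ tends to zero, and the average of $f$ tends to $\iint f=1/2$.

\emph{Highest-scoring key.}
Fix $K$ and $\beta>0$.
Choose $c>0$ with $\Pr(\min_{1\le k\le K}|Y(k\theta)|\le c)<\beta$, and choose $n$ with $(1-p_a)^n<\beta$.
The multiples of $\theta$ return arbitrarily close to $0$, so there are distinct $k_1,\dots,k_n>K$ with $\sum_hV(k_h\theta)<\beta c^2$.
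By Chebyshev's inequality, all $|Y(k_h\theta)|$ are less than $c$ with probability at least $1-\beta$.
With probability at least $1-3\beta-o(1)$, one of these $n$ keys is therefore a repeat that outscores every repeat within distance $K$.
Its score tends to $1$, so it also outscores the other keys within distance $K$, as $\bar u(b)\ne\bar u(a)$ for $b\neq a$.
Since $\beta$ is arbitrary, $\Pr(k_i^*\le K\mid t_i=a)\to0$.
\end{proof}

\end{document}
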